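\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{A second moment theorem for $U$-max statistics\\ and extremal chaos}
\author{Claude}
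\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an extreme value counterpart of the fourth moment theorem of Nualart and Peccati. Let $Y$ be a maximum of nonconstant multilinear monomials in independent Fr\'echet $\cF(\alpha)$ random variables, or a finite positive multiple extremal integral. Then $\alpha^2\Var(\log Y)\ge\pi^2/6$ and, after rescaling, the total variation distance from $Y$ to $\cF(\alpha)$ is at most the square root of the excess. When $\alpha>2$ and the means agree, the Wasserstein distance is at most a constant times the difference of the second moments. Neither bound depends on the order of $Y$. For integrals of a fixed order, the excess is the exact rate in the Kolmogorov and total variation distances, and marginal Fr\'echet convergence forces all joint limits to be max-stable. We also treat the maximum of an arbitrary symmetric kernel over the $k$-subsets of $n$ i.i.d.\ observations, assuming finite variance and $k=o(\sqrt n)$. Convergence of the standardized maximum to an extreme value law of index $\gamma\in[-1,1/2)$, with the same dependence on the sample size as for independent $k$-tuples, is shown to be equivalent to a condition on its means and variance.
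\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $X_1,X_2,\ldots$ and a symmetric function $f$ of $k$ variables. The $U$-max statistic of order $k$ with kernel $f$ is
\begin{equation}\label{umax}
M_n:=\max_{1\le i_1<\cdots<i_k\le n}f(X_{i_1},\ldots,X_{i_k}).
\end{equation}
For $k=1$ this is the sample maximum, whose possible limits are the Fr\'echet, Gumbel and Weibull laws. For $k\ge2$ the terms of the maximum are dependent, and examples include the diameter of a sample and the largest perimeter of a random triangle \cite{LM}. We denote by $Z$ a random variable with the Fr\'echet law $\cF(\alpha)$, so that $\P(Z\le x)=\exp(-x^{-\alpha})$, $x>0$.

\medskip

When $k=1$, Pickands \cite{Pickands} proved that convergence in law carries over to moments under natural integrability conditions. Costac\`eque and Privault \cite{CP} recently obtained rates for Fr\'echet approximation, both in probability metrics and for moments, from the max-stable analogue of the Ornstein--Uhlenbeck semi-group studied in \cite{CD}. Their bounds use either second-order regular variation or the reverse hazard rate of the maximum. The latter also appears in \cite{MPS}.

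\medskip

In the Gaussian setting, one of the main results associated with the Ornstein--Uhlenbeck semi-group goes in the opposite direction, from moments to laws. By the fourth moment theorem \cite{NuP}, normalized multiple Wiener integrals of a fixed order converge to the normal law if and only if their fourth moments converge to $3$, which is also equivalent to the vanishing of certain contractions. The excess of the fourth moment controls the total variation distance \cite{NP09} and gives its exact order \cite{NP15}. Moreover, marginal convergence implies that joint limits are Gaussian \cite{PT}. This raises the question of whether a few moments of a dependent maximum can force an extreme value limit.

\medskip

The usual approach to \eqref{umax} is the Poisson approximation of the number of $k$-tuples exceeding a level, see \cite{SB,LM,DST,NS}. It requires the tail behaviour of the kernel and the joint tails of overlapping tuples. Moment criteria for Poisson limits are known, see \cite{AGG,DST}, the truncated second moment criterion of \cite{BMM} for Bernoulli quadratic forms, and the four-moment criteria of \cite{Zheng}. In an extreme value problem they concern the exceedance counts, one level at a time. We are not aware of an earlier criterion for $k\ge2$ in terms of the moments of the maximum itself.

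\medskip

We show that two moments of the maximum are enough. Let $Y$ be an extremal chaos or a max-polynomial in the sense of Definition~\ref{def}. This covers the multiple extremal integrals of \cite{BC}, and every random variable $\max_Ic_I\prod_{i\in I}Z_i$ built from finitely many independent copies of $Z$, with nonempty sets $I$ of arbitrary sizes. Theorem~\ref{Tchaos} gives
\[
\dd_{TV}(Y,Z)\le\sqrt{\alpha^2\Var(\log Y)-\pi^2/6}\qquad\text{if }\E[\log Y]=\E[\log Z],
\]
and, for $\alpha>2$,
\[
\dd_W(Y,Z)\le C_\alpha\big(\E[Y^2]-\E[Z^2]\big)\qquad\text{if }\E[Y]=\E[Z].
\]
For a chaos of fixed order $k$, Theorem~\ref{Topt} removes the square root and gives a matching lower bound and an equivalent contraction condition, with constants depending on $k$. Corollary~\ref{CPT} is the corresponding multivariate statement.

\medskip

General kernels are covered by Theorems~\ref{TPois} and~\ref{Tiid}, which apply to maxima with finite variance and to extreme value laws of index $\gamma\in[-1,1/2)$. For instance, if $f\ge0$, $\alpha>2$ and $\E[M_n]$ is regularly varying with index $k/\alpha$, then
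\[
\frac{\E[M_n^2]}{\E[M_n]^2}\longrightarrow\frac{\E[Z^2]}{\E[Z]^2}
\qquad\text{implies}\qquad
\frac{M_n}{\E[M_n]}\xrightarrow{\ \mathrm{law}\ }\frac Z{\E[Z]}.
\]
No assumption is made on the joint behaviour of overlapping tuples.

\medskip

The proofs rest on a one-sided version of the differential equation that characterizes the Fr\'echet law. For $Y$ as above, the reverse hazard rate satisfies
\[
x\,\frac{F_Y'(x)}{F_Y(x)}\le\alpha\log\frac1{F_Y(x)}\qquad\text{a.e.},
\]
with equality for the multiples of $Z$. This is a Poisson form of the sensitivity bound for Boolean formulas that follows from the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}, see \cite{Amano}. We borrow from them the idea of examining the variables in a random order. On the Poisson space this produces a mixed Poisson variable and an explicit remainder term, from which we derive the lower bounds.

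\medskip

Section~\ref{s2} fixes the notation. Section~\ref{s3} contains the moment bounds that are uniform in the order. Section~\ref{s4} deals with a fixed order, and contains the optimal rates, the multivariate result and an application to regular graphs.

\section{Preliminaries and notation}\label{s2}

\subsection{Metrics and extreme value laws}

We write $\dd_K$, $\dd_{TV}$, $\dd_W$ and $\dd_{W_2}$ for the Kolmogorov, total variation, $1$-Wasserstein and $2$-Wasserstein distances. Let $\cE$ be a standard exponential random variable. For $\gamma<1/2$ and $s\ge1$, set
\[
G_\gamma(s):=\frac{(\cE/s)^{-\gamma}-1}\gamma,\qquad
\sigma_\gamma^2:=\Var G_\gamma(1),\qquad
\widehat G_\gamma(s):=\frac{G_\gamma(s)-\E[G_\gamma(1)]}{\sigma_\gamma},
\]
where the case $\gamma=0$ is defined by continuity. Thus $G_\gamma(1)$ has the extreme value law of index $\gamma$, and $G_\gamma(s)$ has the $s$-th power of its distribution function. We have
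\[
\E[\widehat G_\gamma(s)]=\frac{\Gamma(1-\gamma)}{\sigma_\gamma}\,\frac{s^\gamma-1}\gamma .
\]
The growth of a nondecreasing function $A$ on $[1,\infty)$ will be measured by
\[
I_\gamma[A]:=\frac1{\Gamma(1+\gamma)}\int_1^\infty\big(A(s)-A(1)\big)(s-1)^{\gamma-1}\frac{\dd s}s,\qquad\gamma>-1,
\]
and by $I_{-1}[A]:=\limsup_{s\downarrow1}(A(s)-A(1))/(s-1)$.

\subsection{Poisson processes}\label{s22}

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\X$, and put $\mu_j:=\mu^{\otimes j}/j!$. Take a Poisson process on $\X\times(0,\infty)$ with intensity $\mu(\dd x)\,\dd t$, and regard the second coordinate as an arrival time. The points that have arrived by time $t$ form a Poisson process $\eta_t$ with intensity $t\mu$. Different points are treated as distinct even if they have the same location.

A \emph{family} is a symmetric measurable subset $H$ of $\bigcup_{j\ge1}\X^j$. It has \emph{order $k$} if $H\subset\X^k$. An \emph{edge} of a configuration is a set of its points whose locations form an element of $H$. Let $N_t$ be the number of edges of $\eta_t$, and set
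\[
p(t):=\P(N_t=0),\qquad h(t)=h_H(t):=-\log p(t).
\]
We use two standard facts \cite[Theorems 4.4 and 20.4]{LP}. The Mecke formula states that, for $g\ge0$,
\[
\E\sum_{\mathbf x\subset\eta_1,\ |\mathbf x|=j}g(\mathbf x,\eta_1\setminus\mathbf x)=\int\E[g(\mathbf x,\eta_1)]\,\mu_j(\dd\mathbf x).
\]
The Harris inequality states that two decreasing events are nonnegatively correlated. It implies
\begin{equation}\label{harris}
h_{H\cup H'}\le h_H+h_{H'} .
\end{equation}
Independence of increments gives $p(s+t)\le p(s)p(t)$, and therefore
\begin{equation}\label{super}
h(t)\le2t\,h(1)\quad(t\le1),\qquad h(t)\ge t\,h(1)/2\quad(t\ge1).
\end{equation}

Let $\Pi_t$ be the number of points that belong to every edge of $\eta_t$, with $\Pi_t=0$ if $N_t=0$. When $\mu$ is finite, $p$ is smooth, and $-p'(t)$ is the rate at which a new point creates the first edge. By the Mecke formula,
\begin{equation}\label{russo}
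-t\,p'(t)=\E[\Pi_t].
\end{equation}
To pass from finite to $\sigma$-finite measures, we restrict $\mu$ to sets of finite measure that increase to $\X$. The corresponding functions $h$ then increase to $h_H$. We refer to this step as \emph{exhaustion}.

\subsection{Extremal chaos}

Fix $\alpha>0$. Let $\X=\mathbb S\times(0,\infty)$ and $\mu(\dd s,\dd z)=\nu(\dd s)\,\alpha z^{-\alpha-1}\dd z$, where $\nu$ is $\sigma$-finite. For $c>0$ write $c\cdot(s,z):=(s,cz)$.

\begin{definition}\label{def}
\begin{enumerate}[i)]
\item An \emph{extremal chaos of order $k$} is an almost surely finite and positive random variable
\[
Y=\sup\{f(\mathbf x):\mathbf x\subset\eta_1,\ |\mathbf x|=k\},
\]
where $f:\X^k\to[0,\infty)$ is symmetric and measurable, and $f(c\cdot x_1,\ldots,c\cdot x_k)=c^kf(x_1,\ldots,x_k)$ for all $c>0$.
\item A \emph{max-polynomial} is a random variable $Y=\max_{I\in\mathcal I}c_I\prod_{i\in I}Z_i$, where $Z_1,\ldots,Z_n$ are independent copies of $Z$, $\mathcal I$ is a nonempty collection of nonempty subsets of $\{1,\ldots,n\}$, and $c_I>0$.
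\end{enumerate}
In both cases we set
\[
\kappa(Y):=\alpha^2\Var(\log Y)-\frac{\pi^2}6 .
\]
\end{definition}

Multiple extremal integrals \cite{BC} correspond to the kernels $g(s_1,\ldots,s_k)z_1\cdots z_k$. When $\nu$ is the counting measure on $\{1,\ldots,n\}$, the largest points above the $n$ sites are independent copies of $Z$. Hence a max-polynomial whose monomials all have degree $k$ is an extremal chaos of order $k$. Note that $\kappa(cZ)=0$ for all $c>0$.

Since $\eta_t$ has the law of $t^{1/\alpha}\cdot\eta_1$, an extremal chaos and the family $H=\{f>1\}$ are related by
\begin{equation}\label{scaling}
\P(Y\le t^{-k/\alpha})=p(t),\qquad t>0.
\end{equation}

\section{Bounds using moments}\label{s3}

\subsection{Main results}

The first theorem is the second moment theorem for Fr\'echet approximation. Its constants do not depend on the order of $Y$.

\begin{theorem}\label{Tchaos}
Let $Y$ be an extremal chaos of any order, or a max-polynomial. Then $0\le\kappa(Y)<\infty$, and the following bounds hold.
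\begin{enumerate}[i)]
\item If $\E[\log Y]=\E[\log Z]$ then, with $\kappa=\kappa(Y)$ and an absolute constant $C$,
\[
\dd_W(\alpha\log Y,\alpha\log Z)\le C\kappa,\qquad
\dd_{TV}(Y,Z)\le\min\big(\sqrt\kappa,\ C\kappa\log(e+1/\kappa)\big).
\]
\item If $1<q<\alpha$ and $\E[Y]=\E[Z]$, then
\[
\dd_W(Y,Z)\le C_{\alpha,q}\big(\E[Y^q]-\E[Z^q]\big),
\]
where $C_{\alpha,q}$ depends only on $\alpha$ and $q$.
\end{enumerate}
\end{theorem}

For a general kernel, homogeneity is replaced by information on the growth of the mean. We begin with Poisson samples.

\begin{theorem}\label{TPois}
Let $\mu$ be any $\sigma$-finite measure, $f:\X^k\to\R$ a symmetric measurable kernel, and $c\in[-\infty,\infty)$. For $s\ge1$, let $M(s)$ be the supremum of $c$ and of the values of $f$ on the $k$-subsets of $\eta_{s^{1/k}}$. Assume that $M(1)$ has a finite variance $\sigma^2>0$. For $\gamma\in[-1,1/2)$, set
\[
\rho:=\frac{I_\gamma\big[\E M(\cdot)\big]}{\sigma\sigma_\gamma}.
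\]
Then $\rho\le1$, and
\[
\dd_{W_2}\Big(\frac{M(1)-\E[M(1)]}\sigma,\ \widehat G_\gamma(1)\Big)^2\le2(1-\rho).
\]
\end{theorem}

Next is the version for i.i.d.\ samples. For each $n$, we are given an infinite i.i.d.\ sequence and a symmetric measurable real kernel of order $k=k_n$, all of which may depend on $n$. Let $M_n(s)$ be the maximum \eqref{umax} over the first $\lfloor ns^{1/k}\rfloor$ observations. This sample contains about $s$ times as many $k$-tuples as the sample of size $n$. We assume that $\sigma_n^2:=\Var M_n(1)\in(0,\infty)$, and put
\[
\widehat M_n(s):=\frac{M_n(s)-\E[M_n(1)]}{\sigma_n},\qquad s\ge1.
\]

\begin{theorem}\label{Tiid}
\begin{enumerate}[i)]
\item Let $\gamma\in[-1,1/2)$ and $k_n=o(\sqrt n)$. Then $\widehat M_n(s)$ converges in law to $\widehat G_\gamma(s)$ for every $s\ge1$ if and only if
\begin{equation}\label{cond}
\liminf_{n\to\infty}\frac{\E[M_n(s)]-\E[M_n(1)]}{\sigma_n}\ge\frac{\Gamma(1-\gamma)}{\sigma_\gamma}\,\frac{s^\gamma-1}\gamma\qquad\text{for every }s>1.
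\end{equation}
In that case the limit in \eqref{cond} exists and equality holds. The same is true along any subsequence.
\item Let $\gamma\in(0,1/2)$ and $k^2\le n/2$, and set $\rho_n:=I_\gamma[\E M_n(\cdot)]/(\sigma_n\sigma_\gamma)$. Then
\[
\dd_{W_2}\big(\widehat M_n(1),\widehat G_\gamma(1)\big)^2\le2(1-\rho_n)+C_\gamma\Big(\frac k{\sqrt n}\Big)^{1/2-\gamma},
\]
where $C_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

For a fixed kernel, this gives a converse to moment convergence.

\begin{corollary}\label{Cfixed}
Let $\alpha>2$, and let $M_n$ be given by \eqref{umax} for a fixed square-integrable kernel $f\ge0$. Assume that $\E[M_n]$ is regularly varying with index $k/\alpha$. Then
\[
\liminf_{n\to\infty}\frac{\E[M_n^2]}{\E[M_n]^2}\ge\frac{\Gamma(1-2/\alpha)}{\Gamma(1-1/\alpha)^2}.
\]
If the ratio converges to this lower bound, then $M_n/\E[M_n]$ converges in law to $Z/\E[Z]$.
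\end{corollary}

\begin{proof}
No $M_n$ with $n\ge k$ is almost surely constant, since otherwise $f$ would be essentially bounded. Let $v_n$ and $v$ be the coefficients of variation of $M_n$ and $Z$, and take $\gamma=1/\alpha$. The quotient in \eqref{cond} is $(s^\gamma-1+o(1))/v_n$, and the right-hand side is $(s^\gamma-1)/v$. Hence \eqref{cond} holds along any subsequence on which $\limsup v_n\le v$. Along such a subsequence, Theorem~\ref{Tiid} gives both $v_n\to v$ and convergence in law.
\end{proof}

An increasing function of a $U$-max statistic is again a $U$-max statistic. The case $\alpha\le2$ can therefore be treated by applying the corollary to $M_n^b$ with $0<b<\alpha/2$.

\begin{example}
\begin{enumerate}
\item The means alone are not sufficient. For the chaos $Y=Z_1Z_2$ of order $2$ and $\alpha>1$, we have $\E[M(s)]=s^{1/\alpha}\E[Y]$, exactly as for a Fr\'echet variable. However, $\kappa(Y)=\pi^2/6$.
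\item Optimization with Gumbel weights. Let $G_1,\ldots,G_n$ be independent standard Gumbel variables, and let $V=\max_{I\in\mathcal I}\big(b_I+\sum_{i\in I}G_i\big)$, where the $b_I$ are real numbers and $\mathcal I$ is any collection of nonempty sets. Theorem~\ref{Tchaos}, applied to $e^V$, shows that $\Var V\ge\pi^2/6$. It also shows that $V$ is within total variation distance $(\Var V-\pi^2/6)^{1/2}$ of a translate of $G_1$.
\end{enumerate}
\end{example}

\subsection{Auxiliary results}

Let $H$ be any family, and assume for the moment that $\mu$ is finite. We examine the points in their order of arrival. A point is \emph{rejected} if it forms an edge with some, possibly none, of the previously accepted points. Otherwise it is \emph{accepted}.

Let $\xi_t$ be the set of points accepted by time $t$, together with their arrival times, and let $R_t$ be the number of points rejected by time $t$. Let $B_s\subset\X$ be the set of locations that would be rejected at time $s$, and put
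\[
\Lambda_t:=\int_0^t\mu(B_s)\,\dd s,\qquad\psi(w):=w\log w-w+1\ge0.
\]
Finally, let $k_t$ be the smallest size of an edge of $\eta_t$, with $k_t=1$ if there is no edge.

\begin{proposition}\label{greedy}
Assume that $\mu$ is finite.
\begin{enumerate}[i)]
\item We have $R_t\le N_t$, with equality when the edges of $\eta_t$ are pairwise disjoint. Moreover, $R_t=0$ if and only if $N_t=0$.
\item Given $\xi_t$, the points rejected by time $t$ form a Poisson process of total intensity $\Lambda_t$. In particular, $p(t)=\E[e^{-\Lambda_t}]$.
\item We have
\[
\E\Big[\frac{\Pi_t}{k_t}\Big]\le\P(R_t=1)=p(t)\Big(h(t)-\E\big[\psi(e^{h(t)-\Lambda_t})\big]\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ Every rejected point is the last point of some edge, and every edge contains a rejected point.

$(ii)$ For a finite set $\xi\subset\X\times(0,t]$, let $\mathcal B(\xi)$ be the set of $(x,s)$ with $s\le t$ such that $x$ forms an edge with points of $\xi$ that arrive before $s$. By induction over the arrivals, a configuration $\omega$ has accepted set $\xi\subset\omega$ if and only if
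\[
\xi\cap\mathcal B(\xi)=\emptyset\qquad\text{and}\qquad\omega\setminus\xi\subset\mathcal B(\xi).
\]
Regard $\eta_t$ as a process on $\X\times(0,t]$, and sum over all its subsets $\xi$. For $g\ge0$, the Mecke formula yields
\[
\E[g(\xi_t,\eta_t\setminus\xi_t)]=\sum_{j\ge0}\frac1{j!}\int\ind_{\{\xi\cap\mathcal B(\xi)=\emptyset\}}\,\E\big[g(\xi,\eta_t)\ind_{\{\eta_t\subset\mathcal B(\xi)\}}\big]\,(\mu\otimes\dd s)^{\otimes j}(\dd\xi).
\]
A Poisson process conditioned to lie in $\mathcal B(\xi)$ is a Poisson process on $\mathcal B(\xi)$. Since $\mathcal B(\xi_t)$ has measure $\Lambda_t$, the claim follows.

$(iii)$ Condition on the locations of the points of $\eta_t$, so that their order of arrival is uniformly random. If $N_t\ge1$, fix an edge of size $k_t$. With probability $\Pi_t/k_t$, its last point $x$ belongs to every edge. In that case all points before $x$ are accepted, so $x$ is rejected. No later point is rejected, because every edge contains $x$. Thus $R_t=1$, which proves the inequality.

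By $(ii)$, the variable $U:=e^{h(t)-\Lambda_t}$ has mean $1$, and
\[
\P(R_t=1)=\E[\Lambda_te^{-\Lambda_t}]=p(t)\,\E\big[U(h(t)-\log U)\big]=p(t)\big(h(t)-\E[\psi(U)]\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{mono}
Let $\mu$ be $\sigma$-finite.
\begin{enumerate}[i)]
\item If $H$ has order $k$, then $r(t):=h(t)/t^k$ is nonincreasing. If $\mu$ is finite, then
\begin{equation}\label{rder}
-r'(t)\ge kt^{-k-1}\,\E\big[\psi(e^{h(t)-\Lambda_t})\big].
\end{equation}
\item Let $H$ be any family. Let $w(x)$ be the inverse of the smallest size of an edge of $\eta_1+\delta_x$ containing the added point, with $w(x)=0$ if there is none. Then
\[
\E\Big[\ind_{\{N_1=0\}}\int w(x)\,\mu(\dd x)\Big]\le p(1)\log\frac1{p(1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\mu$ is finite. By \eqref{russo} we have $th'(t)p(t)=\E[\Pi_t]$, so \eqref{rder} follows from Proposition~\ref{greedy}-$(iii)$. The same proposition gives $(ii)$, whose left-hand side equals $\E[\Pi_1/k_1]$ by the Mecke formula.

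The general case follows by exhaustion. For $(ii)$, note that restricting $\mu$ enlarges the event $\{N_1=0\}$, and that the restricted weights increase to $w$.
\end{proof}

The next lemma states that $Y$ dominates $Z$ in the star order of reliability theory, see \cite{BP}.

\begin{lemma}\label{star}
Let $Y$ be an extremal chaos or a max-polynomial, with distribution function $F$. Then $x\mapsto x^\alpha\log(1/F(x))$ is finite, positive and nondecreasing on $(0,\infty)$. Moreover, $\log Y$ is square-integrable.
\end{lemma}

\begin{proof}
Let $Y$ be an extremal chaos. Since $0<Y<\infty$, relation \eqref{scaling} shows that $h(t)$ is finite for small $t$ and positive for large $t$. By Lemma~\ref{mono}-$(i)$, it is then finite and positive for all $t$. We have $x^\alpha\log(1/F(x))=r(x^{-\alpha/k})$, which is nondecreasing in $x$. By \eqref{super}, both tails of $\log Y$ decay at least exponentially.

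Now let $Y$ be a max-polynomial in which every index $i$ occurs. Only the monotonicity needs a proof. Put
\[
P_i:=\max_{I\ni i}\ c_I\prod_{j\in I\setminus\{i\}}Z_j,
\]
and let $I_i$ be the almost surely unique set attaining this maximum. Let $Y_i$ be the largest monomial not containing $Z_i$, or $0$ if there is none. The triple $(P_i,I_i,Y_i)$ is independent of $Z_i$. Sharing a unit weight equally among the variables of the largest monomial, we get, for $g\ge0$,
\[
\E[g(Y)]=\sum_i\E\Big[\frac{g(Z_iP_i)}{|I_i|}\ind_{\{Z_iP_i>Y_i\}}\Big].
\]
Integrate over $Z_i$ and write $z_i:=x/P_i$. This shows that $Y$ has a density $F'$, given for almost every $x$ by
\[
xF'(x)=\alpha\sum_i\E\Big[\frac{z_i^{-\alpha}e^{-z_i^{-\alpha}}}{|I_i|}\ind_{\{Y_i\le x\}}\Big]
=\alpha\,\E\Big[\ind_{\{Y\le x\}}\sum_i\frac{z_i^{-\alpha}}{|I_i|}\Big].
\]
Realize the $Z_i$ as the largest points of $\eta_1$ above the sites $i$. Let $H$ consist of the tuples $((i,y_i))_{i\in I}$ with $I\in\mathcal I$ and $c_I\prod_{i\in I}y_i>x$, so that $\{N_1=0\}=\{Y\le x\}$. Any added point $(i,z)$ with $z>z_i$ lies in an edge of size $|I_i|$, and these points have measure $z_i^{-\alpha}$. Lemma~\ref{mono}-$(ii)$ therefore gives $xF'(x)\le\alpha F(x)\log(1/F(x))$, which is the required monotonicity.
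\end{proof}

We also need two elementary facts on covariances of monotone functions. The first one leads to a Cauchy--Schwarz bound for expected maxima, a method that goes back at least to \cite{Moriguti} for $k=1$.

\begin{lemma}\label{covid}
Let $V$ be nonincreasing with $\E[V(\cE)^2]<\infty$, and let $A(s):=\E[V(\cE/s)]$. For $\gamma\in[-1,1/2)$ we have $\Cov(V(\cE),G_\gamma(1))=I_\gamma[A]$.
\end{lemma}

\begin{proof}
For $u>0$, a direct computation gives
\[
\Cov(V(\cE),e^{-u\cE})=\frac{A(1+u)-A(1)}{1+u}.
\]
Dividing by $u$ and letting $u\downarrow0$ proves the case $\gamma=-1$. For $\gamma>-1$ we have
\[
\frac{x^{-\gamma}-y^{-\gamma}}\gamma=\frac1{\Gamma(1+\gamma)}\int_0^\infty(e^{-ux}-e^{-uy})u^{\gamma-1}\dd u .
\]
Multiply by $(V(x)-V(y))/2$, which makes the integrand nonnegative, and integrate against $e^{-x-y}\dd x\,\dd y$.
\end{proof}

\begin{lemma}\label{covlow}
Let $U$ be an integrable random variable with a continuous law and median $m$. If $\varphi$ is nondecreasing and $\varphi(U)$, $U\varphi(U)$ are integrable, then
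\[
\E|U-m|\ \E\big|\varphi(U)-\E[\varphi(U)]\big|\le2\Cov(U,\varphi(U)).
\]
\end{lemma}

\begin{proof}
By the layer cake formula and the triangle inequality, it suffices to treat $\varphi=\ind_{(u,\infty)}$ with $b:=\P(U>u)\in(0,1)$. The mean absolute deviation of $\varphi(U)$ is then $2b(1-b)$, and
\[
\Cov(U,\varphi(U))=b(1-b)\big(\E[U\mid U>u]-\E[U\mid U\le u]\big).
\]
If $u\ge m$, the last factor is at least $\E[U\mid U>m]-\E[U]=\E|U-m|$. The case $u<m$ is symmetric.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem~\ref{Tchaos}}

Let $S:=-\alpha\log Y$ and $u(s):=\log\log(1/F(e^{-s/\alpha}))$. By Lemma~\ref{star}, the function $u$ is nondecreasing and $1$-Lipschitz, and it maps $\R$ onto $\R$. The variable $L:=u(S)$ has the law of $\log\cE$, with density $g_0(v)=\exp(v-e^v)$ and variance $\pi^2/6$. Writing $u^\leftarrow$ for the generalized inverse of $u$, we have almost surely
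\[
S=L+\varphi(L),\qquad\text{where }\varphi(v):=u^{\leftarrow}(v)-v\text{ is nondecreasing}.
\]
Hence $\kappa=2\Cov(L,\varphi(L))+\Var\varphi(L)$. By Lemma~\ref{covlow}, there is an absolute constant $C$ such that
\begin{equation}\label{phi}
\Var\varphi(L)\le\kappa,\qquad\E\big|\varphi(L)-\E[\varphi(L)]\big|\le C\kappa .
\end{equation}
We couple $Y$ with $Z:=e^{-L/\alpha}$, and write $\cE=e^L$.

\medskip\noindent
$(i)$ Here $\E[\varphi(L)]=0$, so the Wasserstein bound follows from \eqref{phi}. The density of $S$ is $g_0(u(s))u'(s)\le g_0(u(s))$. For almost every $v$, the set of $s$ such that $v$ lies between $u(s)$ and $s$ has length $|\varphi(v)|$. Consequently,
\[
\dd_{TV}(Y,Z)\le\int_\R\big(g_0(u(s))-g_0(s)\big)_+\dd s\le\int_\R|g_0'(v)\varphi(v)|\,\dd v=\E\big[|1-\cE|\,|\varphi(L)|\big].
\]
By the Cauchy--Schwarz inequality and \eqref{phi}, this is at most $\sqrt\kappa$. For $a\ge1$, splitting according to whether $\cE\le a$ shows that it is also at most
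\[
Ca\kappa+\sqrt\kappa\ \E[\cE^2\ind_{\{\cE>a\}}]^{1/2}\le Ca\kappa+a\sqrt{5\kappa e^{-a}}.
\]
It remains to take $a=\log(e+1/\kappa)$.

\medskip\noindent
$(ii)$ We may assume that $\E[Y^q]<\infty$. In our coupling, $Y=Z(1+\chi(Z))$ for a nondecreasing function $\chi$. Define $\dd\P^*:=(Z/\E[Z])\,\dd\P$. The assumption $\E[Y]=\E[Z]$ means that $\E^*[\chi(Z)]=0$. By convexity,
\[
\E[Y^q]-\E[Z^q]\ge q\,\E[Z^{q-1}(Y-Z)]=q\,\E[Z]\,\Cov^*\big(Z^{q-1},\chi(Z)\big).
\]
Since $\E|Y-Z|=\E[Z]\,\E^*|\chi(Z)|$, we conclude by applying Lemma~\ref{covlow} to $U=Z^{q-1}$ under $\P^*$.\qed

\subsubsection{Proof of Theorem~\ref{TPois}}

Choose a nonincreasing $V$ such that $V(\cE)$ has the law of $M(1)$. Lemma~\ref{mono}-$(i)$, applied to the families $\{f>x\}$, gives
\begin{equation}\label{power}
\P(M(s)\le x)\ge\P(M(1)\le x)^s=\P(V(\cE/s)\le x),\qquad s\ge1,\ x\in\R.
\end{equation}
Thus $\E[M(s)]\le\E[V(\cE/s)]$, with equality at $s=1$. By Lemma~\ref{covid}, $\rho$ is at most the correlation $\rho'$ of $V(\cE)$ and $G_\gamma(1)$. The squared $L^2$ distance between the standardized versions of these two variables is $2(1-\rho')\le2(1-\rho)$.\qed

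\subsubsection{Proof of Theorem~\ref{Tiid}}

We first transfer \eqref{power} to samples of fixed size. Fix $n$ with $k^2\le n/2$ and put $\varepsilon:=k/\sqrt n$. After an affine change of the kernel, $M_n(1)$ has mean $0$ and variance $1$. Let $F_m$ be the distribution function of the maximum over the first $m$ observations, with $F_m=1$ if $m<k$.

For $l\le m$, a given $k$-subset of $\{1,\ldots,m\}$ lies in a uniformly random $l$-subset with probability $\binom lk/\binom mk\ge1-k(m-l)/m$. Applying this to a maximizing $k$-subset, we find
\[
1-F_l\ge\frac{\binom lk}{\binom mk}(1-F_m),\qquad0\le F_l-F_m\le\frac{k(m-l)}m .
\]
The second inequality shows that replacing the sample size $m$ by a Poisson variable of mean $m$ changes $F_m$ by at most $k/\sqrt m$. Now take $m=\lfloor ns^{1/k}\rfloor$. Then $(m/n)^k\le s$ and $\binom mk/\binom nk\le s(1-k/n)^{-k}\le2s$. Using Lemma~\ref{mono}-$(i)$, we obtain
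\begin{equation}\label{depois}
F_m\ge F_n^s-2s\varepsilon,\qquad1-F_m\le2s(1-F_n).
\end{equation}
Since also $F_m\le F_n$, it follows that $\E[\widehat M_n(s)^2]\le2s$.

\medskip\noindent
$(i)$ By the last bound, convergence in law of $\widehat M_n(s)$ implies convergence of its mean. This proves that \eqref{cond} is necessary, with equality.

Conversely, assume \eqref{cond}. Consider a subsequence along which $\widehat M_n(1)$ converges in law to $V(\cE)$, with $V$ nonincreasing. Then $\E[V(\cE)]=0$ and $\E[V(\cE)^2]\le1$. Fix $s>1$, and let $W_s$ be the limit in law of $\widehat M_n(s)$ along a further subsequence. By \eqref{depois}, $W_s$ is stochastically smaller than $V(\cE/s)$. Hence
\begin{equation}\label{chain}
\E[\widehat G_\gamma(s)]\le\E[W_s]\le\E[V(\cE/s)].
\end{equation}
This holds for every $s>1$. Applying Lemma~\ref{covid} to both $V(\cE)$ and $\widehat G_\gamma(1)$, we get
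\[
\Cov\big(V(\cE),\widehat G_\gamma(1)\big)\ge\Var\widehat G_\gamma(1)=1.
\]
Therefore $\E[(V(\cE)-\widehat G_\gamma(1))^2]\le0$, which identifies the limit for $s=1$. For $s>1$, the variable $W_s$ is now stochastically smaller than $\widehat G_\gamma(s)$ and has the same mean by \eqref{chain}. The two laws are therefore equal.

\medskip\noindent
$(ii)$ Let $V(\cE)$ have distribution function $F_n$, with $V$ nonincreasing. By \eqref{depois} and Chebyshev's inequality, $F_n(x)^s-F_m(x)\le\min(1,2s\varepsilon,2s/x^2)$. Integration over $x$ gives
\[
\E[\widehat M_n(s)]\le\E[V(\cE/s)]+8\sqrt{s\min(1,s\varepsilon)} .
\]
For $0<\gamma<1/2$, splitting the integral at $s=1/\varepsilon$ shows that
\[
\int_1^\infty\sqrt{s\min(1,s\varepsilon)}\,(s-1)^{\gamma-1}\frac{\dd s}s\le C_\gamma\,\varepsilon^{1/2-\gamma}.
\]
By Lemma~\ref{covid}, the correlation of $V(\cE)$ and $G_\gamma(1)$ is at least $\rho_n-C'_\gamma\varepsilon^{1/2-\gamma}$. We conclude as in the proof of Theorem~\ref{TPois}.\qed

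\section{Bounds using contractions}\label{s4}

\subsection{Main results}

For a family $H$, let $m(H):=\E[N_1]$, and let $\Delta(H)$ be the expected number of ordered pairs of distinct edges of $\eta_1$ that share a point. Suppose that $H$ has order $k$. The \emph{link} of $\mathbf s\in\X^j$, for $1\le j<k$, is
\[
\ell_H(\mathbf s):=\mu_{k-j}\{\mathbf u:(\mathbf s,\mathbf u)\in H\}.
\]
By the Mecke formula,
\[
m(H)=\mu_k(H),\qquad\Delta(H)=\sum_{j=1}^{k-1}\int\ell_H^2\,\dd\mu_j .
\]
These integrals are the contractions that appear in the Poisson approximation of $U$-statistics \cite{DST}. They can be large because of configurations that rarely occur, so we truncate them and define
\[
\theta(H):=\inf_{H'\subset H}\Big(\P(\eta_1\text{ has an edge in }H\setminus H')+\Delta(H')\Big)\in[0,1].
\]
We also let $\delta_t(H)$ be the probability that two distinct edges of $\eta_t$ share a point, and write $\delta(H):=\delta_1(H)$. Two such edges involve at most $2k-1$ points. Thinning therefore gives
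\begin{equation}\label{thin}
\delta_s(H)\le\delta_t(H)\le(t/s)^{2k-1}\delta_s(H),\qquad s\le t .
\end{equation}

In this section, $a\lesssim b$ means that $a\le Cb$ for a constant $C$ depending only on $k$, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

\begin{theorem}\label{Topt}
Let $Y$ be an extremal chaos of order $k\ge2$ with kernel $f$, scaled so that $\P(Y\le1)=1/e$. Let $H=\{f>1\}$. Then
\[
\kappa(Y)\ \asymp\ \dd_{TV}(Y,Z)\ \asymp\ \inf_{c>0}\dd_K(cY,Z)\ \asymp\ \theta(H)\ \asymp\ \delta(H).
\]
\end{theorem}

Thus, in a fixed order, convergence of $\alpha^2\Var(\log Y)$ to $\pi^2/6$ is necessary and sufficient for convergence to $\cF(\alpha)$ after scaling. Moreover, $m(H)>0$ implies $\Delta(H)>0$ and hence $\delta(H)>0$. So no chaos of order $k\ge2$ has exactly the law $\cF(\alpha)$.

The next result corresponds to the theorem of Peccati and Tudor \cite{PT}.

\begin{corollary}\label{CPT}
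For each $n$, let $Y_{n,1},\ldots,Y_{n,d}$ be extremal chaoses of fixed orders $k_1,\ldots,k_d$, built on a common Poisson process. Assume that $Y_{n,i}$ converges in law to $\cF(\alpha)$ for every $i$. Then every limit point of the laws of $(Y_{n,1},\ldots,Y_{n,d})$ is max-stable. Under such a limit, the groups of coordinates of different orders are independent.
\end{corollary}

\begin{proof}
We use Lemmas~\ref{janson} and~\ref{trunc} below. Let $f_{n,i}$ be the kernels. By Theorem~\ref{Topt}, homogeneity and \eqref{thin}, we have $\delta(\{f_{n,i}>y\})\to0$ for every $y>0$. The same then holds for $\theta$. In order $1$ both quantities vanish.

Fix $x\in(0,\infty)^d$. For each order $k$ that occurs, consider the chaos $Y_n^{(k)}:=\max_{i:k_i=k}Y_{n,i}/x_i$, and let $f_n^{(k)}$ be its kernel. Links are subadditive, so families $H_1,\ldots,H_d$ of the same order satisfy $\theta(\bigcup_iH_i)\le d\sum_i\theta(H_i)$. Hence $\theta(\{f_n^{(k)}>y\})\to0$ for every $y>0$. The $1/e$-quantiles of $Y_n^{(k)}$ stay bounded away from $0$ and $\infty$. By Theorem~\ref{Topt}, or directly if $k=1$, every limit in law of $Y_n^{(k)}$ is a multiple of $Z$. The limiting distribution function $G$ of the coordinates of order $k$ thus satisfies $G(cx)=G(x)^{c^{-\alpha}}$ for all $c>0$. This is max-stability.

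To prove independence, let $H_k:=\{f_n^{(k)}>1\}$, and choose $H_k'\subset H_k$ attaining $\theta(H_k)$ up to $o(1)$. By \eqref{harris} and Lemma~\ref{janson}, we have $h_{H_k}(1)=m(H_k')+o(1)$, and these numbers are bounded. For $k<l$, the expected number of intersecting pairs formed by an edge in $H_k'$ and an edge in $H_l'$ is
\[
\sum_{j=1}^k\int\ell_{H_k'}\ell_{H_l'}\,\dd\mu_j\le\big(m(H_k')+\Delta(H_k')\big)^{1/2}\Delta(H_l')^{1/2}\longrightarrow0,
\]
where $\ell_{H_k'}:=\ind_{H_k'}$ for $j=k$. Thus $\Delta(\bigcup_kH_k')\to0$. Using \eqref{harris} and Lemma~\ref{janson} again, we find $h_{\bigcup_kH_k}(1)=\sum_kh_{H_k}(1)+o(1)$. Hence the limiting distribution function factorizes at $x$.
\end{proof}

\begin{example}
Largest product along the edges of a regular graph. Consider any $D$-regular graph on $n$ vertices, with $D\ge1$. Let $Y:=\max_{i\sim j}Z_iZ_j$, and let $a$ be its $1/e$-quantile. We claim that
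\begin{equation}\label{graph}
\kappa(Y)\ \asymp\ \dd_{TV}(Y/a,Z)\ \asymp\ \inf_{c>0}\dd_K(cY,Z)\ \asymp\ \frac1{\log(en/D)} .
\end{equation}
In particular, $Y$ can be scaled to converge to $\cF(\alpha)$ if and only if $D=o(n)$.

In the coordinate $u=z^{-\alpha}$, the intensity above each vertex is the Lebesgue measure. The family $H$ of $Y/a$ consists of the pairs $(i,u),(j,v)$ with $i\sim j$ and $uv<c_0:=a^{-\alpha}$. Put $b:=nDc_0$.

We first check that $b$ is bounded. The subfamily defined by $u,v<\sqrt{c_0}$ has $m=b/2$ and $\Delta\le b^{3/2}$. Lemma~\ref{janson} gives $h(t)\ge bt^2/2-b^{3/2}t^3$, which equals $1/64$ at $t=1/(4\sqrt b)$. Since $h(1)=1$, it follows from \eqref{super} that $b\le1024$.

Now let $H'$ be the subfamily defined by $u,v>Dc_0$. The points with $u\le Dc_0$ have measure $b$, so $h_{H\setminus H'}(1)\le b$. Direct integration gives
\[
\Delta(H')\le n\int_{Dc_0}^\infty\Big(\frac{Dc_0}u\Big)^2\dd u=b,\qquad m(H')=\frac b2\log_+\frac n{Db}+O(b).
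\]
By \eqref{harris} and Lemma~\ref{janson} we have $|m(H')-1|\le b$, and hence $b\asymp1/\log(en/D)$.

Finally, $\theta(H)\le2b$. Each point with $u\le Dc_0$ has link at least $1$, so $\delta_3(H)\ge(1-e^{-b})(1-e^{-1})^2$. Together with \eqref{thin} and Theorem~\ref{Topt}, this proves \eqref{graph}.
\end{example}

\subsection{Auxiliary results}

The first lemma is a form of Janson's inequality \cite{Janson}. It has a short proof from Proposition~\ref{greedy}.

\begin{lemma}\label{janson}
For any family $H$ with $\Delta(H)<\infty$, we have $m(H)-\Delta(H)\le h_H(1)\le m(H)$.
\end{lemma}

\begin{proof}
By exhaustion, we may assume that $\mu$ is finite. Jensen's inequality gives $h(1)\le\E[\Lambda_1]=\E[R_1]\le\E[N_1]$.

For $\mathbf x\in H$, let $\Delta(\mathbf x)$ be the expected number of other edges of $\eta_1\cup\mathbf x$ that meet $\mathbf x$. By the Harris inequality, $\mathbf x$ is the only edge of $\eta_1\cup\mathbf x$ with probability at least $p(1)(1-\Delta(\mathbf x))$. The Mecke formula and Proposition~\ref{greedy} now give
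\[
p(1)\big(m(H)-\Delta(H)\big)\le\P(N_1=1)\le\P(R_1=1)\le p(1)h(1).\qedhere
\]
\end{proof}

The next proof removes sets with large links, from the largest sets to the smallest. For $k=2$ this is the truncation of high degrees used in \cite{BMM}.

\begin{lemma}\label{trunc}
If $H$ has order $k\ge2$, then $\delta(H)\le\theta(H)\lesssim\delta(H)$.
\end{lemma}

\begin{proof}
The first inequality is a union bound. By \eqref{thin}, it remains to show that $\theta(H)\lesssim\delta_3(H)$, and we may assume that $\delta_3(H)\le1/2$. Write $\eta_3$ as the union of three independent copies $\eta,\eta',\eta''$ of $\eta_1$.

Set $H^{(k)}:=H$. For $j=k-1,\ldots,1$, call $\mathbf s\in\X^j$ \emph{heavy} if $\ell_{H^{(j+1)}}(\mathbf s)>1$. Let $H^{(j)}$ consist of the elements of $H^{(j+1)}$ that contain no heavy $j$-tuple. In $H^{(j)}$, all tuples of size between $j$ and $k-1$ have link at most $1$. We take $H':=H^{(1)}$.

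\medskip\noindent
$(i)$ \emph{The removed edges.} Let $\mathbf s$ be a heavy $j$-tuple. Choose a family $G\subset\{\mathbf u:(\mathbf s,\mathbf u)\in H^{(j+1)}\}$ with $g:=m(G)\in(1,\infty)$. All links in $G$ are at most $1$. By the Mecke formula, the number of edges of $\eta'$ in $G$ has mean $g$ and second moment at most $g(g+2^k)$. It is therefore positive with probability at least $1/(1+2^k)$, and the same holds independently for $\eta''$. If $\mathbf s\subset\eta$ and both events occur, then two edges of $\eta_3$ share $\mathbf s$. Conditioning on $\eta$, we obtain
\[
\P(\eta\text{ has an edge in }H\setminus H')\le\P(\eta\text{ contains a heavy tuple})\le(1+2^k)^2\delta_3(H).
\]

\noindent
$(ii)$ \emph{The contractions of $H'$.} Fix $1\le j<k$. Let $Q$ count the triples $\mathbf s\subset\eta$, $\mathbf u\subset\eta'$, $\mathbf u'\subset\eta''$ such that $|\mathbf s|=j$ and $(\mathbf s,\mathbf u),(\mathbf s,\mathbf u')\in H'$. Its mean is $D_j:=\int\ell_{H'}^2\dd\mu_j$, which we may assume finite by exhaustion.

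To bound $\E[Q^2]$ by the Mecke formula, add one triple to the three processes. Classify a second triple by the subset of the added points that it uses. The empty subset contributes $D_j$. For a nonempty subset, one of the two edges of the second triple contains an added point. Integrate first over the free points that belong only to the other edge, which gives a factor at most $1$. Then integrate over the remaining free points. This gives a factor at most $2^k$, namely a link or an indicator, times a binomial coefficient. Since there are at most $4^k$ subsets, $\E[Q^2]\le D_j(D_j+8^k)$. Hence
\[
\delta_3(H)\ge\P(Q>0)\ge\frac{D_j}{D_j+8^k},
\]
and so $D_j\le2\cdot8^k\delta_3(H)$. Summing over $j$ completes the proof.
\end{proof}

The following proposition is the main step for the lower bounds. It shows that overlaps always cause a proportional decrease of $r(t)=h(t)/t^k$. The reason is that two overlapping edges involve at most $2k-1$ points, whereas two disjoint edges involve $2k$. At small times, the effect of the former cannot be cancelled by that of the latter.

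\begin{proposition}\label{strict}
For every $k\ge2$ there is $t_*\in(0,1)$, depending only on $k$, such that every family $H$ of order $k$ with $h(1)\le1$ satisfies
\[
\delta(H)\lesssim r(t_*)-r(2).
\]
\end{proposition}

\begin{proof}
By exhaustion, we may assume that $\mu$ is finite. Write $\delta=\delta(H)$, $\lambda=h(1)$ and $K=2^k+1$. Let $O_t$ be the event that two distinct edges of $\eta_t$ share a point.

\medskip\noindent
$(i)$ \emph{The variable $\Lambda_1$ is rarely large.} For $t\in[1,2]$ we have $h(t)\le2^k$ and $\Lambda_t\ge\Lambda_1$. On $\{\Lambda_1>K\}$, it follows that $\psi(e^{h(t)-\Lambda_t})\ge\psi(1/e)>1/4$. Integrating \eqref{rder} over $[1,2]$ gives
\begin{equation}\label{beta}
\beta:=\P(\Lambda_1>K)\le8\big(r(1)-r(2)\big).
\end{equation}

\noindent
$(ii)$ \emph{A moment bound on $O_1$.} We claim that, for some $C_1\ge1$ depending only on $k$,
\begin{equation}\label{RR}
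\E\big[R_1(R_1-1)\ind_{O_1\cap\{\Lambda_1\le K\}}\big]\le C_1\delta .
\end{equation}
Condition on $\xi_1$, and assume that $0<\Lambda_1\le K$. Let $\pi_j$ be the Poisson weights with mean $\Lambda_1$, and let $b_j$ be the probability of $O_1$ given $\xi_1$ and $R_1=j$. Under this conditioning the $j$ rejected points are i.i.d., and at most $2k-1$ of them are needed to witness $O_1$. Deleting two of them at random shows that
\[
b_j\le\binom{2k+1}2b_{j-2},\qquad j\ge2k+1.
\]
Since $j(j-1)\pi_j=\Lambda_1^2\pi_{j-2}$, we get
\[
\sum_jj(j-1)\pi_jb_j\le\Big(4k^2+K^2\binom{2k+1}2\Big)\sum_j\pi_jb_j .
\]
Taking expectations proves \eqref{RR}.

\medskip\noindent
$(iii)$ \emph{Disjoint pairs of edges.} Let $t\le1$. Let $g(j)$ be the probability that a binomial variable with parameters $j$ and $t^k$ is at least $2$. The function $g$ is nondecreasing, and $g(j)\le\min(1,j(j-1)t^{2k})$. On $O_1^c$ we have $N_1=R_1$. Given $\eta_1$, its edges then belong to $\eta_t$ independently, each with probability $t^k$. By \eqref{RR},
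\[
\P(N_t\ge2,\,O_1^c)=\E[g(R_1)\ind_{O_1^c}]\ge\E[g(R_1)]-\beta-C_1t^{2k}\delta .
\]
Next, $\P(R_1\le j)=\E[\phi_j(e^{-\Lambda_1})]$, where $\phi_j(w):=w\sum_{i\le j}(-\log w)^i/i!$. This function is concave on $(0,1]$, since $\phi_j'(w)=(-\log w)^j/j!$. By Jensen's inequality, $R_1$ stochastically dominates the Poisson law with mean $\lambda$. With $p_0(t):=e^{-\lambda t^k}$, we conclude that
\begin{equation}\label{disj}
\P(N_t\ge2,\,O_1^c)\ge1-p_0(t)+\frac tk\,p_0'(t)-\beta-C_1t^{2k}\delta .
\end{equation}

\noindent
$(iv)$ \emph{Conclusion.} We always have $\Pi_t\le k$. Moreover, $\Pi_t=0$ on $\{N_t\ge2\}\cap O_1^c$, and $\Pi_t\le k-1$ on $O_t\subset O_1$. By \eqref{russo} and \eqref{thin},
\[
k(1-p(t))+tp'(t)=\E\big[(k-\Pi_t)\ind_{\{N_t\ge1\}}\big]\ge k\,\P(N_t\ge2,\,O_1^c)+t^{2k-1}\delta .
\]
Put $d(t):=(p_0(t)-p(t))/t^k$ and $t_*:=1/(4kC_1)$. Combining the last display with \eqref{disj}, we obtain
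\[
-t^{k+1}d'(t)\ge t^{2k-1}(1-kC_1t)\delta-k\beta\ge\tfrac12t^{2k-1}\delta-k\beta,\qquad t\le2t_* .
\]
By Lemma~\ref{mono}-$(i)$, we have $0\le d(t)\le r(t)-r(1)$ for $t\le1$. Integration over $[t_*,2t_*]$ therefore gives $\delta\lesssim r(t_*)-r(1)+\beta$. We conclude by \eqref{beta}.
\end{proof}

\subsection{Proof of Theorem~\ref{Topt}}

Write $\kappa$, $\theta$ and $\delta$ for $\kappa(Y)$, $\theta(H)$ and $\delta(H)$. Lemma~\ref{trunc} gives $\theta\asymp\delta$, and we have seen that $\delta>0$. Let $T:=Y^{-\alpha/k}$. By \eqref{scaling}, $T$ has survival function $p=e^{-h}$, with $h(1)=1$. The variable $Z^{-\alpha/k}$ has survival function $e^{-t^k}$.

\medskip\noindent
$(i)$ \emph{Upper bounds.} We show that $\kappa+\dd_{TV}(Y,Z)\lesssim\theta$. Since $\kappa\lesssim1$ by \eqref{super}, we may assume that $\theta\le1/4$. Choose $H'\subset H$ for which the quantity defining $\theta$ is at most $2\theta$. Then $h_{H\setminus H'}(1)\le4\theta$. We apply Lemma~\ref{janson} with intensity $t\mu$ to $H'$, and we apply \eqref{super} and Lemma~\ref{mono}-$(i)$ to $H\setminus H'$. Together with \eqref{harris}, this gives
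\[
m(H')t^k-2\theta(t+t^{2k})\le h(t)\le m(H')t^k+4\theta(2t+t^k),\qquad t>0.
\]
At $t=1$ we get $|m(H')-1|\lesssim\theta$. Hence $|h(t)-t^k|\lesssim\theta(t+t^{2k})$ for all $t>0$. Both $h(t)$ and $t^k$ are at least $t/2$ when $t\ge1$, so the mean value theorem yields
\begin{equation}\label{close}
\big|e^{-h(t)}-e^{-t^k}\big|+\big|h(t)e^{-h(t)}-t^ke^{-t^k}\big|\lesssim\theta\,(t+t^{2k})e^{-t/4},\qquad t>0.
\end{equation}
Integrate the first term against $(1+|\log t|)\,\dd t/t$. This shows that the first two moments of $k\log T=-\alpha\log Y$ differ from those of $\log\cE$ by $O(\theta)$. Thus $\kappa\lesssim\theta$.

By Lemma~\ref{mono}-$(i)$, $h$ is locally Lipschitz and $th'(t)\le kh(t)$ almost everywhere. The density of $T$ is therefore at most $kh(t)e^{-h(t)}/t$. By \eqref{close},
\[
\dd_{TV}(Y,Z)\le k\int_0^\infty\big(h(t)e^{-h(t)}-t^ke^{-t^k}\big)_+\frac{\dd t}t\lesssim\theta .
\]

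\noindent
$(ii)$ \emph{Lower bound for the Kolmogorov distance.} For $c>0$ and $\lambda:=c^{-\alpha}$, we have
\[
\dd_K(cY,Z)=\sup_{t>0}\big|e^{-h(t)}-e^{-\lambda t^k}\big| .
\]
If $\lambda>2$, this is at least $e^{-1}-e^{-2}\gtrsim\delta$. If $\lambda\le2$, both exponents are at most $2^{k+1}$ on $(0,2]$. Hence $|r(t)-\lambda|\lesssim\dd_K(cY,Z)$ for $t\in\{t_*,2\}$, and Proposition~\ref{strict} gives $\delta\lesssim\dd_K(cY,Z)$.

\medskip\noindent
$(iii)$ \emph{Lower bound for $\kappa$.} In the notation of the proof of Theorem~\ref{Tchaos}, we have $\varphi(L)=-\log r(T)$, which is a nondecreasing function of $T$. Moreover,
\[
\P(T\le t_*)\ge1-e^{-t_*^k},\qquad\P(T>2)\ge e^{-2^k},\qquad r(t_*)\le t_*^{-k}.
\]
By \eqref{phi} and Proposition~\ref{strict},
\[
\kappa\gtrsim\E\big|\varphi(L)-\E[\varphi(L)]\big|\ge\min\big(\P(T\le t_*),\P(T>2)\big)\log\frac{r(t_*)}{r(2)}\gtrsim r(t_*)-r(2)\gtrsim\delta .
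\]
Since $\dd_K\le\dd_{TV}$, the three steps prove the theorem.\qed

\end{document}
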